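\documentclass{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\KS}{\mathbb{S}}
\newcommand{\KL}{\mathbb{L}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\post}{\mathcal{Q}^{\mathrm{post}}_n}
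\newcommand{\sG}{\mathsf{G}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\convp}{\xrightarrow{\PP}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\fv}{var}

\title[Deep Bayesian CNNs on large images]{Posterior large deviations and feature learning for deep convolutional Bayesian networks on large images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Conditioning on a fixed training set does not change the large deviations of a wide Bayesian convolutional network. We determine what happens when the numbers of channels, pixels and samples grow proportionally. Our networks have fixed depth and receptive field, Lipschitz nonlinearities, Gaussian weights in the standard scaling, a dense linear readout with a flat prior on the intercept, and a Gaussian likelihood. The images are bounded stationary fields with finite range of dependence. The labels have bounded fourth moments and a limiting spectral measure. We prove a posterior large deviation principle for the kernels of all layers, a variational formula for the evidence, and a formula for the test error, which is the limiting error of the posterior mean when the optimal kernel is unique. Suppose next that the labels come from a finite-channel teacher with Gaussian readout and matched noise. With a small number $\alpha$ of channels per sample, the network comes within $O(\alpha\log(1/\alpha))$ of an oracle that knows the teacher's filters. Without weight sharing it has the error of the infinite-channel Gaussian process, for every $\alpha$. For a nonconstant teacher, at least two hidden layers and small prior variance, the learned kernel jumps at a critical value of $\alpha$.
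\end{abstract}

\maketitle

\section{Introduction}

A convolutional neural network (CNN) applies the same filters at every position of an image. The Bayesian theory of wide networks has difficulty seeing this weight sharing. With Gaussian weights and infinitely many channels, a CNN is a Gaussian process whose kernel does not adapt to the data. In the absence of pooling, it is the same process as for the locally connected network, in which every position has its own filters \cite{Novak}. In experiments, however, CNNs with finitely many channels often outperform their Gaussian limit, and weight sharing matters \cite{Aiudi,Lee,Novak}.

Large deviation principles (LDPs) measure the cost of leaving the Gaussian limit. For fully connected networks they were obtained in \cite{ABH,MPPTT,MPT,Vogel}. Bassetti, De Palma and Ladelli \cite{BDL} proved an LDP for the covariances of a general CNN. They also showed that, for a fixed training set, the posterior has the same rate function as the prior, and they left open the case of a growing sample. For a fixed training set, rate functions that depend on the data have been obtained by rescaling the output and tempering the likelihood \cite{ABH,PTZ}.

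With the standard scaling, the regime of interest is the proportional one, where the width is comparable to the sample size. Exact results are available for linear networks \cite{BGIPR,HZ,LS} and for fully connected networks whose teacher is drawn from the prior, which reduce to linear models \cite{CTBB}. Weakly nonlinear activations are studied in \cite{HJ}. For deep nonlinear networks whose kernels adapt to the data, the existing theories rest on an ansatz or an uncontrolled approximation \cite{Aiudi,EWA,Pacelli,SNR}.

This paper gives \emph{a rigorous solution of the proportional limit for deep nonlinear CNNs with small filters on large images}. The starting observation is that such a network is governed by a single kernel $k$ on the space of receptive fields, and this space does not grow with the image. By \cite{BDL}, the prior cost of moving $k$ is of the order of the number of channels. Because the weights are shared, moving $k$ affects all positions at once. If there are about as many positions as samples, the log-likelihood then changes by an amount of the order of the sample size, and the two effects compete.

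We work with fixed depth and receptive field, Lipschitz nonlinearities, a dense linear readout with a flat prior on the intercept, a Gaussian likelihood, and bounded stationary images with finite range of dependence. The precise conditions are Assumptions \ref{A1}--\ref{A5}. Under them we prove the following.
\begin{enumerate}
\item A posterior LDP for the kernels of all layers and a variational formula for the evidence (\textbf{Theorem \ref{thm:ldp}}). No teacher is assumed. If the infinite-channel features are not constant, the posterior leaves the infinite-channel kernel for all but at most one scaling of the labels (\textbf{Proposition \ref{prop:nonlazy}}).
\item A formula for the test error. It gives the limiting error of the posterior mean when the optimal kernel is unique, and an upper bound otherwise (\textbf{Theorem \ref{thm:error}}).
\item A separation due to weight sharing, for a finite-channel teacher with Gaussian readout and matched noise. As the number of channels per sample decreases to zero, the CNN approaches the error of an oracle that knows the teacher's filters. The network with untied weights always has the error of the Gaussian process (\textbf{Theorem \ref{thm:sharing}}).
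\item A first-order phase transition in the number of channels, for a nonconstant teacher of this kind, at least two hidden layers and small prior variance (\textbf{Theorem \ref{thm:transition}}).
\end{enumerate}
We know of no earlier rigorous solution of a deep nonlinear Bayesian network in a proportional limit in which the hidden kernel changes by an amount of order one.

Section \ref{sec:setting} defines the model. Section \ref{sec:main} states the results and compares them with earlier work. Section \ref{sec:general} develops a stability estimate in a framework that covers both shared and untied weights. The proofs are completed in Section \ref{sec:proofs} and in the Appendix.

\section{Convolutional networks on large images: setting of the problem}\label{sec:setting}

Let $\Lambda$ be a $D$-dimensional discrete torus with equal sides and $N$ sites, with the sup-distance. An image $x$ is described by its \emph{windows} $x[p]$, $p\in\Lambda$, where $x[p]$ is the receptive field of position $p$ in the last hidden layer. Windows may overlap. They take values in a fixed compact set $E\subset\R^{C_0\times N_0}$.

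The \emph{body} of the network is a CNN in the sense of \cite{BDL}, acting on one window. It has $L\ge1$ hidden layers, channel numbers $C_0,\dots,C_L$, spatial dimensions $N_0,\dots,N_L$ and $N_{L+1}=1$, and patch extractors
\[
T^{(i,\ell)}:\R^{N_\ell}\to\R^{M_\ell},\qquad i=1,\dots,N_{\ell+1},\quad \ell=0,\dots,L .
\]
The extractors contain the activation and any pooling. For $u\in E$ put $h^{(0)}(u)=u$ and
\begin{equation}\label{eq:body}
\phi^{(\ell)}_i(u)=\frac1{\sqrt{C_\ell}}\Big[T^{(i,\ell)}_m\big(h^{(\ell)}_{c,:}(u)\big)\Big]_{m,c},
\qquad
h^{(\ell+1)}_{:,i}(u)=W^{(\ell)}\phi^{(\ell)}_i(u),
\end{equation}
where $W^{(\ell)}$, $0\le\ell<L$, is a $C_{\ell+1}\times M_\ell C_\ell$ matrix. The network applies the body to every window and ends with a dense layer:
\begin{equation}\label{eq:net}
f(x)=b+\frac1{\sqrt N}\sum_{p\in\Lambda}\ip{V_p,\phi^{(L)}_1(x[p])}.
\end{equation}
The prior variances and mask normalizations of \cite{BDL} are absorbed into the extractors.

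\subsection{Examples}

\begin{example}[Convolutions followed by a dense layer]\label{ex:cnn}
Take $x\in[0,1]^{C_0\times\Lambda}$. Apply $L$ convolutions with mask $\{-1,0,1\}^D$, unit stride and periodic padding, each followed by an activation such as ReLU or $\tanh$. Then flatten and apply a linear layer. This is \eqref{eq:net}, where $x[p]$ is the cube of radius $L$ around $p$ and the body performs unpadded convolutions. Hidden biases correspond to a constant component of $T^{(i,\ell)}$, $\ell<L$. Strides and local pooling are also covered: $\Lambda$ then indexes the last feature map, and neighbouring windows are displaced by the total stride.
\end{example}

\begin{example}[Locally connected networks]\label{ex:lcn}
Take the first network of Example \ref{ex:cnn}, with unit stride and no pooling, and give every position of every layer its own filters. The map from $x[p]$ to the last hidden layer at $p$ is still a body of the form \eqref{eq:body}, with extractors $\tilde T^{(i,\ell)}_{(m,i')}=\delta_{ii'}T^{(i,\ell)}_m$. Its weights now depend on $p$, and distant positions have no weights in common.
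\end{example}

\subsection{Conditional Gaussian structure}

\begin{assumption}[Prior]\label{A1}
The entries of the $W^{(\ell)}$ and of the $V_p$ are independent standard Gaussian variables. The intercept $b$ has the flat prior $db$.
\end{assumption}

Remark \ref{rem:bias} treats networks without an intercept. The training data $(x_\mu,y_\mu)$, $\mu=1,\dots,n$, are independent copies of a pair $(x,y)$ with $y\in\R$. For a fixed $\beta>0$, the posterior is the prior tilted by the integrand of the \emph{evidence}
\[
\CZ_n=\int_\R\E_{W,V}\exp\Big(-\frac\beta2\sum_{\mu=1}^n\big(y_\mu-f(x_\mu)\big)^2\Big)\,db .
\]
We write $\hat f_n$ for the posterior mean of $f$. The test error of a predictor $g$ is $\err(g)=\E(y-g(x))^2$, where only the fresh pair $(x,y)$ is averaged. Similarly $\|g\|_2^2=\E g(x)^2$.

The covariance kernels of the body are
\[
K^{(\ell+1,n)}_{i,j}(u,u')=\ip{\phi^{(\ell)}_i(u),\phi^{(\ell)}_j(u')},\qquad \ell=0,\dots,L .
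\]
The first one, $K^{(1)}$, is deterministic. The sequence $\bK_n=(K^{(2,n)},\dots,K^{(L+1,n)})$ lies in the Polish space $\KK$ of sequences of continuous positive semidefinite kernels, with the supremum norm. Its prior and posterior laws are $\CQ_n$ and $\post$.

The last component $k_n=K^{(L+1,n)}$ is the \emph{local kernel}. It belongs to the space $\KS$ of continuous positive semidefinite kernels on $E$. Given $k_n=k$, the function $f-b$ is a centered Gaussian process with covariance $N^{-1}\sum_pk(x[p],x'[p])$. For any $k\in\KS$, we denote by $f_k$ the posterior mean of $f$ in this Gaussian model. Thus $\hat f_n=\int f_k\,d\post$.

\section{Main results}\label{sec:main}

\begin{assumption}[Proportional limit]\label{A2}
As $n\to\infty$, we have $C_\ell/n\to\alpha_\ell\in(0,\infty)$ for $\ell=1,\dots,L$, and $n/N\to\gamma\in(0,\infty)$. The rest of the architecture is fixed.
\end{assumption}

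\begin{assumption}[Extractors]\label{A3}
The functions $T^{(i,\ell)}$ are Lipschitz.
\end{assumption}

\begin{assumption}[Images]\label{A4}
The field $(x[p])_{p\in\Lambda}$ is stationary and $r$-dependent for a fixed integer $r$: subfamilies indexed by sets at distance larger than $r$ are independent. For $|j|\le r$, the law of $(x[0],x[j])$ does not depend on $n$.
\end{assumption}

In Example \ref{ex:cnn}, this holds whenever each pixel is a fixed function of the nearby values of an i.i.d.\ field. Let $\pi$ be the law of a window and $\Gamma=(2r+1)^D$. Finite range gives
\begin{equation}\label{eq:var}
\Var\Big(\sum_pg_p(x[p])\Big)\le\Gamma\sum_p\|g_p\|_{L^2(\pi)}^2 .
\end{equation}
Define operators on $L^2(\pi)$, complexified when necessary, by
\[
\ip{g,S_jg'}=\Cov\big(g(x[j]),g'(x[0])\big),\qquad S(\theta)=\sum_{|j|\le r}e^{-\mathrm{i}j\cdot\theta}S_j,\quad\theta\in\TT^D .
\]
The operator $S(\theta)$ is the spectral density of the windows. It satisfies $0\le S(\theta)\le\Gamma$ and annihilates constants.

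Let $\chi_p(u)=\E[y-\E y\mid x[p]=u]$, and write $g\otimes g'$ for the operator $g\ip{g',\cdot}$.

\begin{assumption}[Labels]\label{A5}
We have $\sup_n\E(y-\E y)^4<\infty$ and $\Var y\to v$. There is a finite measure $B$ on $\TT^D$, with values in the nonnegative trace-class operators, such that for every $j\in\mathbb Z^D$
\[
\sum_{p\in\Lambda}\chi_{p+j}\otimes\chi_p\longrightarrow\int e^{\mathrm{i}j\cdot\theta}B(d\theta)\qquad\text{in the weak operator topology.}
\]
\end{assumption}

Up to passing to a subsequence, only the moment bound is a restriction. Indeed, the left side is the Fourier coefficient of
\[
B_n=\frac1N\sum_\theta\hat\chi(\theta)\otimes\hat\chi(\theta)\,\delta_\theta,\qquad \hat\chi(\theta)=\sum_pe^{-\mathrm{i}p\cdot\theta}\chi_p,
\]
where $\theta$ runs over the dual lattice of $\Lambda$. The total trace of $B_n$ is $\sum_p\|\chi_p\|^2=\Cov(y,\sum_p\chi_p(x[p]))$, which is at most $\Gamma\Var y$ by \eqref{eq:var}. So $(B_n)$ is weak-$*$ precompact. By density, the convergence in Assumption \ref{A5} is equivalent to
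\begin{equation}\label{eq:weak}
\int\tr[X(\theta)B_n(d\theta)]\to\int\tr[X(\theta)B(d\theta)]
\end{equation}
for all norm-continuous families $X(\theta)$ of compact operators. For example, a translation-invariant label $y=N^{-1/2}\sum_pg(x[p])$ with $g$ bounded has $B=(S(0)g\otimes S(0)g)\,\delta_0$.

\subsection{Large deviations under the prior}

For a function $h$ with values in $\R^{N_\ell}$, let $G^{(\ell)}(h)$ be the kernel $\ip{T^{(i,\ell)}(h(u)),T^{(j,\ell)}(h(u'))}$. For a finite set $U\subset E$, with all kernels restricted to $U$, put
\[
I^U_\ell(K'\mid K)=\sup_{Q=Q^\top}\Big\{\tr(QK')-\log\E\,e^{\tr(QG^{(\ell)}(h))}\Big\},\qquad h\sim\mathcal N(0,K).
\]
We use the following result \cite[Theorem 3.3]{BDL}. Under Assumptions \ref{A1}--\ref{A3}, the restriction of $\bK_n$ to $U$ satisfies an LDP with speed $n$ and good rate function $\sum_{\ell=1}^L\alpha_\ell I_\ell^U(K^{(\ell+1)}\mid K^{(\ell)})$. We need it in functional form.

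\begin{proposition}\label{prop:prior}
Under Assumptions \ref{A1}--\ref{A3}, the sequence $\CQ_n$ is exponentially tight and satisfies an LDP on $\KK$ with speed $n$ and good rate function
\[
I(\bK)=\sup_{U\text{ finite}}\ \sum_{\ell=1}^L\alpha_\ell I^U_\ell(K^{(\ell+1)}\mid K^{(\ell)}).
\]
Its only zero is the infinite-channel sequence $\bK_\infty$, given by $K_\infty^{(1)}=K^{(1)}$ and $K_\infty^{(\ell+1)}=\E\,G^{(\ell)}(h)$ with $h\sim\mathcal N(0,K_\infty^{(\ell)})$.
\end{proposition}

We write $k_\infty=K_\infty^{(L+1)}$. Thus $f_{k_\infty}$ is the predictor of the infinite-channel network.

\subsection{LDP under the posterior distribution}

Identify $k\in\KS$ with its integral operator on $L^2(\pi)$, which is trace class. For a family of operators, put $\Tr X=\int\tr X(\theta)\,d\theta$, where $d\theta$ is the uniform probability on $\TT^D$. Let
\[
A_k(\theta)=S(\theta)^{1/2}\,k\,S(\theta)^{1/2},\qquad
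\fv(k)=\Tr A_k=\int k(u,u)\,d\pi-\iint k\,d\pi\,d\pi .
\]
The number $\fv(k)$ is the total variance of the features of $k$. For $\tau>0$ define
\begin{align*}
F_k(\tau)&=\Tr\log(1+A_k/\tau)+\gamma\log(\beta\gamma\tau)+\frac1{\beta\tau}-\gamma,\\
e_k(\tau)&=v-\int\tr\big[(kS(\theta)+\tau)^{-1}k\,B(d\theta)\big].
\end{align*}
The function $F_k$ has a unique minimizer $\tau_k\ge1/(\beta\gamma)$, characterized by
\begin{equation}\label{eq:tau}
\frac1{\beta\tau_k}+\Tr H_k=\gamma,\qquad H_k=A_k(A_k+\tau_k)^{-1}.
\end{equation}
The two functionals that describe the limit are
\begin{equation}\label{eq:PsiR}
\Psi(k)=\frac1\gamma\Big(F_k(\tau_k)+\frac{e_k(\tau_k)}{\tau_k}\Big),
\qquad
\CR(k)=\frac{e_k(\tau_k)-\tau_ke_k'(\tau_k)}{1-\gamma^{-1}\Tr H_k^2}.
\end{equation}
Below, ``w.h.p.'' means with probability tending to one over the training data.

\begin{theorem}[Evidence and posterior LDP]\label{thm:ldp}
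Let Assumptions \ref{A1}--\ref{A5} hold. Then $\Psi$ is continuous and nonnegative on $\KS$, and
\begin{equation}\label{eq:F}
-\frac1n\log\CZ_n\convp\CF:=\min_{\bK\in\KK}\Big\{I(\bK)+\frac12\Psi(K^{(L+1)})\Big\}.
\end{equation}
The posterior satisfies, in probability, an LDP with good rate function
\[
J(\bK)=I(\bK)+\tfrac12\Psi(K^{(L+1)})-\CF .
\]
That is, for every open $O\subset\KK$, closed $C\subset\KK$ and $\eps>0$, w.h.p.
\[
\frac1n\log\post(O)\ge-\inf_OJ-\eps,\qquad
\frac1n\log\post(C)\le-\min\Big\{\inf_CJ,\frac1\eps\Big\}+\eps .
\]
\end{theorem}

Let $\CM\subset\KS$ be the compact set of last components of the minimizers in \eqref{eq:F}. Under the posterior, the local kernel concentrates exponentially fast on $\CM$. In contrast with the fixed-sample result of \cite{BDL}, this set almost never contains $k_\infty$.

\begin{proposition}[The posterior is not lazy]\label{prop:nonlazy}
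Let Assumptions \ref{A1}--\ref{A5} hold, with $\fv(k_\infty)>0$. Replace $y$ by $sy$. For every $s>0$ with at most one exception, and for all $\alpha_1,\dots,\alpha_L$, we have $k_\infty\notin\CM$.
\end{proposition}

\subsection{Test error}

\begin{theorem}[Test error]\label{thm:error}
Let Assumptions \ref{A1}--\ref{A5} hold. Then $\CR$ is continuous, and $\err(f_k)\convp\CR(k)$ for every $k\in\KS$. For every $\eps>0$, w.h.p.
\[
\min_\CM\CR-\eps\le\int\err(f_k)\,d\post\le\max_\CM\CR+\eps,
\qquad
\err(\hat f_n)\le\max_\CM\CR+\eps .
\]
If $\CM=\{k^\circ\}$, then $\|\hat f_n-f_{k^\circ}\|_2\convp0$ and $\err(\hat f_n)\convp\CR(k^\circ)$.
\end{theorem}

\subsection{The role of weight sharing}

A \emph{teacher} is a body with the same extractors, fixed channel numbers $C^*_1,\dots,C_L^*$ and arbitrary fixed weights. Let $\phi_*$ be its last feature map and $k_*$ its local kernel. By \emph{teacher labels} we mean
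\begin{equation}\label{eq:teacher}
y=\frac1{\sqrt N}\sum_p\Big\langle V_p^*,\ \phi_*(x[p])-\int\phi_*\,d\pi\Big\rangle+\frac{\xi}{\sqrt\beta}.
\end{equation}
The $V_p^*$ are independent standard Gaussian vectors, drawn once. The noise $\xi$ is standard Gaussian and is drawn independently for each sample. Probabilities now include the choice of $V^*$.

We check in Section \ref{sec:teacher} that Assumption \ref{A5} holds for almost every $V^*$. By Theorem \ref{thm:error}, $\CR_*=\CR(k_*)$ is the limiting error of an oracle that is given the teacher's body and learns only the readout.

An \emph{untied network} is \eqref{eq:net} with a separate body at each position $p$. These bodies have a common architecture, satisfying Assumptions \ref{A1}--\ref{A3}, whose infinite-channel local kernel is $k_\infty$. Their weights form an $r'$-dependent field in $p$, for a fixed $r'$. Independent copies of the CNN body are one instance. Example \ref{ex:lcn} is another, because without pooling the recursion for the diagonal blocks $(K^{(\ell)}_\infty)_{i,i}$ is closed and is unchanged by untying \cite{Novak}.

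\begin{theorem}[Shared and untied weights]\label{thm:sharing}
Let Assumptions \ref{A1}--\ref{A4} hold, with teacher labels and $\alpha_1=\dots=\alpha_L=\alpha$.
\begin{enumerate}
\item[(i)] For every $k\in\KS$ we have $\CR(k)\ge\CR_*$, with equality if and only if $A_k=A_{k_*}$.
\item[(ii)] There are $c,\alpha_0>0$ such that, for every $\alpha\le\alpha_0$, the CNN satisfies w.h.p.
\[
\err(\hat f_n)\le\CR_*+c\,\alpha\log(1/\alpha).
\]
\item[(iii)] For every $\alpha>0$, an untied network satisfies
\[
-\frac1n\log\CZ_n\convp\frac12\Psi(k_\infty),\qquad\err(\hat f_n)\convp\CR(k_\infty).
\]
\end{enumerate}
\end{theorem}

Part (ii) does not require a unique minimizer. Note that the network has order $n^2$ parameters for every $\alpha>0$. Unless $A_{k_\infty}=A_{k_*}$, a CNN with small $\alpha$ is strictly better than both its infinite-channel limit and its untied version. The gap can be almost the whole signal, and rescaling the kernel does not close it.

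\begin{corollary}\label{cor:gap}
In the setting of Theorem \ref{thm:sharing}, take the unit-stride network of Example \ref{ex:cnn} with ReLU activation and hidden biases. Suppose that the pixel values have no atoms and that $\gamma>1$. For every $\eps>0$ there is a one-channel teacher with $\fv(k_*)=1$ such that
\[
\inf_{t>0}\CR(tk_\infty)\ge\frac1\beta+1-\eps,\qquad\text{while}\qquad\CR_*\le\frac1\beta\cdot\frac\gamma{\gamma-1}.
\]
\end{corollary}

Here $1/\beta+1$ is the limiting error of the zero predictor, and $1/\beta$ is the noise level.

\subsection{A first-order phase transition}

Let the entries of the $W^{(\ell)}$ have variance $\rho^2$. This amounts to multiplying the extractors with $\ell<L$ by $\rho$, so the previous results apply. The teacher is kept fixed as $\rho$ varies.

\begin{theorem}[Jump of the learned kernel]\label{thm:transition}
In the setting of Theorem \ref{thm:sharing}, let $L\ge2$ and $\fv(k_*)>0$. There is $c_0>0$ with the following property. For every $\eps\in(0,c_0)$ and every sufficiently small $\rho$, there is $\alpha_c\in(0,\infty)$ such that every $k\in\CM$ satisfies
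\[
\fv(k)\le\eps\quad\text{if }\alpha>\alpha_c,\qquad\qquad\fv(k)\ge c_0\quad\text{if }\alpha<\alpha_c .
\]
The function $\alpha\mapsto\CF$ is not differentiable at $\alpha_c$.
\end{theorem}

\subsection{Comparison with earlier results}

The closest predecessor in spirit is \cite{SNR}. It argues, through a mean-field decoupling and a Gaussian variational approximation, that a CNN with a large readout fan-in behaves as a Gaussian process with a data-dependent kernel, and it leaves proofs as an open problem. Theorems \ref{thm:ldp} and \ref{thm:error} establish such a description in our regime, with no Gaussian approximation of the hidden units. Related saddle-point equations appear in \cite{LBP}. Local kernel renormalization \cite{Aiudi,EWA} is formulated for a bounded number of large patches, which is a different regime from ours.

The form ``prior rate plus data term'' occurs for fixed samples in \cite{ABH,PTZ}, and \cite{PTZ} contains an analogue of Proposition \ref{prop:nonlazy} in that setting. Proposition \ref{prop:prior} is a convolutional counterpart of the functional LDPs in \cite{ABH,MPPTT}. For one fixed kernel, $\CR(k)$ is an instance of the known risk formula for ridge regression \cite{CBP,HMRT}, and we derive it by the classical resolvent method \cite{BZ}. The new step is to pass from one kernel to the exponentially rare kernels that the posterior selects after seeing the data.

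That kernels fluctuate more in convolutional than in locally connected networks was observed in \cite{Aitchison}. Separations between the two architectures for other learning procedures appear in \cite{MW,WW}. First-order transitions in Bayesian networks have been predicted by the methods of statistical physics \cite{RSR,TwoFluid}. The mechanism behind Theorem \ref{thm:transition}, a cost that depth makes concave, is known for deep linear networks with weight decay \cite{ZU}.

\section{A general covariance structure}\label{sec:general}

Adding a constant to the labels only shifts $b$, so from now on $\E y=0$. Let $\by=(y_\mu)_\mu$. The event $\Omega_n=\{\|\by\|^2\le(v+1)n\}$ holds w.h.p. The letter $c$ denotes constants that do not depend on $n$, and $n$ is always large.

A \emph{kernel field} is an element $\bk=(k_p)_p$ of $\KS^\Lambda$. The CNN produces the constant field $k_p=k_n$. An untied network produces the field of the local kernels of its bodies. We keep the notation $\CQ_n$, $\post$ for the laws of these fields.

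Let $\Pi$ be the projection of $\R^n$ onto the vectors with zero sum. For a kernel field put
\[
\CK(x,x')=\frac1N\sum_pk_p(x[p],x'[p]),\qquad
\sG=\Pi\,[\CK(x_\mu,x_\nu)]_{\mu,\nu}\,\Pi,\qquad
a=\beta(1+\beta\sG)^{-1}\Pi\by,
\]
and
\[
\Psi_n(\bk)=\frac1n\ip{\by,a}+\frac1n\log\det(1+\beta\sG)\ \ge0 .
\]
Gaussian integration over $b$ and $V$ gives
\begin{equation}\label{eq:Z}
\CZ_n=\Big(\frac{2\pi}{\beta n}\Big)^{1/2}\int e^{-n\Psi_n/2}\,d\CQ_n,\qquad d\post\propto e^{-n\Psi_n/2}\,d\CQ_n .
\end{equation}
The posterior mean of $f$ given the field is
\begin{equation}\label{eq:fk}
f_\bk(x)=\frac1n\sum_\mu y_\mu+\sum_\mu a_\mu\Big(\CK(x,x_\mu)-\frac1n\sum_\nu\CK(x_\nu,x_\mu)\Big).
\end{equation}

We also need these objects in terms of features. A \emph{feature map} of $k\in\KS$ is a continuous map $\phi$ from $E$ to a separable Hilbert space with $k(u,u')=\ip{\phi(u),\phi(u')}$. Choose feature maps $\phi_p$ of the $k_p$, and set
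\[
z(x)=\Big(\phi_p(x[p])-\int\phi_p\,d\pi\Big)_{p\in\Lambda},\qquad Zw=\big(\ip{w,z(x_\mu)}\big)_{\mu\le n},\qquad\lambda_n=\frac N{\beta n}.
\]
Then
\begin{equation}\label{eq:feat}
\sG=\frac{\Pi ZZ^*\Pi}N,\qquad f_\bk=\hat b+\ip{\hat w,z(\cdot)},\qquad\hat w=\frac{Z^*a}N,\qquad\hat b=\frac1n\sum_\mu(\by-Z\hat w)_\mu .
\end{equation}
The pair $(\hat b,\hat w)$ solves the ridge problem
\begin{equation}\label{eq:ridge}
\frac{\ip{\by,a}}{\beta n}=\min_{b,w}\Big\{\frac1n\|\by-b\mathbf 1-Zw\|^2+\lambda_n\|w\|^2\Big\}.
\end{equation}

Say that two kernels are \emph{$\eta$-close} if they have feature maps $\phi,\phi'$ into the same space with $\sup_E\|\phi-\phi'\|\le\eta$.

\begin{lemma}\label{lem:close}
For every $k_0\in\KS$ and $\eta>0$, there is an open ball around $k_0$ in $\KS$ whose elements are all $\eta$-close to $k_0$.
\end{lemma}

\begin{proof}
Let $d_k(u,u')^2=k(u,u)-2k(u,u')+k(u',u')$ be the squared distance between features. Choose a finite $U\subset E$ that is an $\eta/4$-net for $d_{k_0}$. If $\|k-k_0\|_\infty$ is small, then $d_k\le\eta/2$ wherever $d_{k_0}\le\eta/4$. Moreover, corresponding columns of $\sqrt{k|_U}$ and $\sqrt{k_0|_U}$ then differ by at most $\eta/4$. After composing with isometries, both feature maps take values in $\R^U\oplus\ell^2$ and agree on $U$ with these columns. The triangle inequality concludes the proof.
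\end{proof}

An entrywise error $\eta$ in $\sG$ could be as large as $n\eta$ in operator norm. The next lemma rules this out, with an exceptional probability that is exponentially small at any prescribed rate.

\begin{lemma}\label{lem:norm}
Let $\psi_p$, $p\in\Lambda$, be deterministic continuous Hilbert-valued functions on $E$ with $\int\psi_p\,d\pi=0$ and $\sup\|\psi_p\|\le\eta$. Let $(Z_\psi w)_\mu=\sum_p\ip{w_p,\psi_p(x_\mu[p])}$. Under Assumption \ref{A4}, for all $t>0$,
\[
\PP\big(\|Z_\psi\|^2>16\,\Gamma\eta^2t\big)\le5^n3^Ne^{-t}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $q\in\R^n$ and put $X_p=\|\sum_\mu q_\mu\psi_p(x_\mu[p])\|$, so that $\|Z_\psi^*q\|^2=\sum_pX_p^2$. Hoeffding's inequality in Hilbert space \cite[Theorem 3.5]{Pinelis} gives $\PP(X_p>s)\le2e^{-s^2/(2\eta^2)}$. Hence $\E e^{X_p^2/(4\eta^2)}\le3$.

Colour $\Lambda$ greedily with $\Gamma$ colours, so that sites of equal colour are at distance larger than $r$. The $X_p$ of one colour are independent. H\"older's inequality over the colours gives
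\[
\E\exp\Big(\frac{\|Z^*_\psi q\|^2}{4\Gamma\eta^2}\Big)\le3^N .
\]
Apply Markov's inequality and a union bound over a $1/2$-net of the unit sphere with at most $5^n$ points. The norm $\|Z_\psi\|$ is at most twice the maximum of $\|Z^*_\psi q\|$ over the net.
\end{proof}

\begin{proposition}[Stability]\label{prop:stab}
Let Assumptions \ref{A2} and \ref{A4} hold. For all $R,\omega,\eps>0$ there are $\eta>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\bk,\bk'$ be deterministic fields whose kernels are bounded by $R$ and $\eta$-close at every site. Then
\[
\PP\Big(\Omega_n\cap\big\{|\Psi_n(\bk)-\Psi_n(\bk')|+\|f_\bk-f_{\bk'}\|_2>\eps\big\}\Big)\le e^{-\omega n}.
\]
\end{proposition}

\begin{proof}
Use feature maps that realize the closeness, and apply Lemma \ref{lem:norm} to $Z$, $Z'$ and $Z-Z'$. Outside an event of probability $e^{-\omega n}$,
\[
\|Z\|+\|Z'\|\le c\sqrt n,\qquad\|Z-Z'\|\le c\eta\sqrt n,
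\]
where $c$ depends on $R$ and $\omega$ but not on $\eta$ or the fields. So $\|\sG-\sG'\|\le c\eta$. On $\Omega_n$ we have $\|a\|+\|a'\|\le c\sqrt n$, and the resolvent identity gives $\|a-a'\|\le c\eta\sqrt n$. With Weyl's inequality for the eigenvalues of $\sG$, this yields $|\Psi_n(\bk)-\Psi_n(\bk')|\le c\eta$. By \eqref{eq:feat},
\[
\|\hat w\|+\|\hat w'\|\le c,\qquad\|\hat w-\hat w'\|+|\hat b-\hat b'|\le c\eta .
\]
Now \eqref{eq:var} gives $\|f_\bk-f_{\bk'}\|_2\le c\eta$. Take $\eta$ small.
\end{proof}

This estimate concerns one pair of fields at a time, whereas the posterior chooses its field after seeing the data. We do not make the estimate uniform. Instead we show that the fields for which it fails have too little prior mass to matter.

\begin{lemma}[Negligible sets]\label{lem:negl}
Consider the CNN or an untied network. Let $\CB_n$ be a set of fields that depends measurably on the data, and let $\omega>0$.
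\begin{enumerate}
\item[(a)] If $\PP(\Omega_n\cap\{\bk\in\CB_n\})\le e^{-(\omega+1)n}$ for every $\bk$, then w.h.p.\ $\CQ_n(\CB_n)\le e^{-\omega n}$.
\item[(b)] If w.h.p.\ $\CQ_n(\CB_n)\le e^{-\omega n}$ and $\int e^{-n\Psi_n/2}d\CQ_n\ge e^{-\omega n/3}$, then
\[
\int_{\CB_n}\big(1+\|f_\bk\|_2^2\big)\,d\post\convp0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The prior does not depend on the data, so (a) follows from Fubini's theorem and Markov's inequality.

For (b), on $\Omega_n$ formula \eqref{eq:fk} gives $\sup|f_\bk|\le cn(1+\max_p\|k_p\|_\infty)$. By \eqref{eq:lip} and \eqref{eq:tail} below, $\max_p\|k_p\|_\infty^4$ has prior mean at most $cN$. The posterior density is at most $e^{\omega n/3}$. By Cauchy--Schwarz, the integral is at most $cn^3e^{\omega n/3}e^{-\omega n/2}$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:prior}}

Let $t_n=\max_{\ell<L}\|W^{(\ell)}\|/\sqrt{C_{\ell+1}}$. Induction in \eqref{eq:body} gives
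\begin{equation}\label{eq:lip}
\sup_E\|\phi_i^{(\ell)}\|\le c(1+t_n)^\ell,\qquad\operatorname{Lip}(\phi_i^{(\ell)})\le c\,t_n^\ell .
\end{equation}
The norm of a standard Gaussian $d\times d'$ matrix exceeds $\sqrt d+\sqrt{d'}+s$ with probability at most $e^{-s^2/2}$ \cite[Theorem II.13]{DS}. Hence
\begin{equation}\label{eq:tail}
\PP(t_n>c+s)\le L\exp\big(-\tfrac12s^2\min_{1\le\ell\le L}C_\ell\big),\qquad s\ge0 .
\end{equation}
By Arzel\`a--Ascoli, kernels whose feature maps are uniformly bounded and uniformly Lipschitz form a precompact set. This proves exponential tightness.

The theorem of \cite{BDL} and the Dawson--G\"artner theorem \cite[Theorem 4.6.1]{DZ} give an LDP with rate $I$ for the topology of pointwise convergence. The inverse contraction principle \cite[Theorem 4.2.4]{DZ} transfers it to $\KK$. Finally, the log-moment generating function in $I^U_\ell$ is finite near $Q=0$, so $I^U_\ell(K'\mid K)$ vanishes exactly when $K'=\E G^{(\ell)}(h)$. \qed

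\subsection{The limit for a fixed kernel}

We use the following form of a classical deterministic equivalent. It is proved in the Appendix.

\begin{lemma}\label{lem:rmt}
For each $n$, let $\zeta,\zeta_1,\dots,\zeta_n$ be i.i.d.\ vectors in a separable Hilbert space. Put $\Sigma=\E\,\zeta\otimes\zeta$ and $\hat\Sigma=n^{-1}\sum_\mu\zeta_\mu\otimes\zeta_\mu$. Assume that
\begin{equation}\label{eq:hyp}
\tr\Sigma\le cn,\qquad\E\ip{w,\zeta}^4\le c\|w\|^4,\qquad\sup_{X=X^*,\,\|X\|\le1}\E\big|\ip{\zeta,X\zeta}-\tr X\Sigma\big|=o(n).
\end{equation}
Let $O\ge1/c$ be a deterministic bounded self-adjoint operator, and let $\kappa\ge1$ be the unique solution of $\kappa=1+n^{-1}\tr[\Sigma(\Sigma/\kappa+O)^{-1}]$. For deterministic unit vectors $w,w'$,
\[
\ip{w,(\hat\Sigma+O)^{-1}w'}-\ip{w,(\Sigma/\kappa+O)^{-1}w'}\convp0 .
\]
If $O=\lambda_n$ is a scalar, then also
\[
\frac1n\log\det\Big(1+\frac{\hat\Sigma}{\lambda_n}\Big)-\Big[\frac1n\log\det\Big(1+\frac\Sigma{\kappa\lambda_n}\Big)+\log\kappa+\frac1\kappa-1\Big]\convp0 .
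\]
\end{lemma}

The Appendix also shows that, for a constant field $k\in\KS$, the vectors $z(x)$ and $(y,1,z(x))$ satisfy \eqref{eq:hyp}.

\begin{proposition}\label{prop:fixed}
Under Assumptions \ref{A2}, \ref{A4} and \ref{A5}, for every $k\in\KS$,
\[
\Psi_n(k)\convp\Psi(k),\qquad\err(f_k)\convp\CR(k).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: population quantities.} Let $\phi$ be a feature map of $k$, and let $\Phi w=\ip{w,\phi(\cdot)}\in L^2(\pi)$. The operator $\Phi$ is Hilbert--Schmidt and $\Phi\Phi^*=k$. The covariance $\Sigma$ of $z(x)$ has blocks $\Phi^*S_{p-p'}\Phi$. The Fourier transform on $\Lambda$ makes it block diagonal, with blocks $\Phi^*S(\theta)\Phi$. These have the same nonzero eigenvalues as $A_k(\theta)$. Convergence of Riemann sums gives
\begin{equation}\label{eq:riemann}
\begin{split}
n^{-1}\tr[\Sigma(\Sigma+\tau)^{-1}]&\to\gamma^{-1}\Tr[A_k(A_k+\tau)^{-1}],\\
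n^{-1}\log\det(1+\Sigma/\tau)&\to\gamma^{-1}\Tr\log(1+A_k/\tau).
\end{split}
\end{equation}
Moreover $\E[yz(x)]=(\Phi^*\chi_p)_p$, and $\Phi(\Phi^*S\Phi+\tau)^{-1}\Phi^*=(kS+\tau)^{-1}k$. By Parseval's identity and \eqref{eq:weak},
\begin{equation}\label{eq:pop}
\min_w\big\{\E(y-\ip{w,z(x)})^2+\tau\|w\|^2\big\}=\Var y-\int\tr[(kS+\tau)^{-1}k\,B_n(d\theta)]\to e_k(\tau).
\end{equation}
All these functions are monotone in $\tau$ and have continuous limits, so the convergence is locally uniform in $\tau>0$.

\emph{Step 2: the determinant.} Apply Lemma \ref{lem:rmt} to $z(x)$, with $O=\lambda_n\to\lambda:=1/(\beta\gamma)$. By \eqref{eq:riemann} and \eqref{eq:tau}, $\kappa\lambda_n\to\tau_k$. Therefore
\[
n^{-1}\log\det(1+\beta ZZ^*/N)\convp F_k(\tau_k)/\gamma .
\]
By interlacing, inserting the projection $\Pi$ changes the log-determinant by at most $\log(1+\beta\|Z\|^2/N)=O(\log n)$.

\emph{Step 3: a perturbed ridge problem.} Let $\tilde\Sigma$ be the second moment operator of $\zeta=(y,1,z(x))$. For small $|t|$ define
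\[
q_n(t)=\inf_{b,w}\Big\{\frac1n\|\by-b\mathbf1-Zw\|^2+\lambda_n\|w\|^2+t\,\err\big(b+\ip{w,z(\cdot)}\big)\Big\}.
\]
Apply Lemma \ref{lem:rmt} to $\zeta$, with $O=\lambda_n+t\tilde\Sigma$. Since $\|\tilde\Sigma\|\le c$, there is $t_0>0$ such that, for $|t|\le t_0$, we have $O\ge\lambda/2$ and $s_n:=1/\kappa+t$ is bounded away from zero.

Consider a positive definite quadratic form, minimized over all coordinates except the first two. The result is the form given by the inverse of the upper $2\times2$ block of the inverse operator. The lemma shows that these blocks for $\hat\Sigma+O$ and for $\tilde\Sigma/\kappa+O=s_n\tilde\Sigma+\lambda_n$ differ by $o(1)$ in probability. The second block is bounded above and below, so the same is true of the difference of their inverses.

Evaluate both minimized forms at $(1,-b)$ and subtract $\lambda_n(1+b^2)$. We obtain two quadratic polynomials in $b$ whose coefficients differ by $o(1)$ in probability. The infimum of the first is $q_n(t)$. Since $y$ and $z(x)$ are centered, the second is
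\[
s_nb^2+\min_w\big\{s_n\E(y-\ip{w,z(x)})^2+\lambda_n\|w\|^2\big\}.
\]
By interlacing, the two extra coordinates do not affect the first limit in \eqref{eq:riemann}. Hence every limit point $s$ of $s_n$ solves
\begin{equation}\label{eq:s}
(s-t)\big(1+\gamma^{-1}\Tr[A_k(sA_k+\lambda)^{-1}]\big)=1 .
\end{equation}
When $|t|\sup_\theta\|A_k(\theta)\|<\lambda$, the left side has derivative at least one in $s>0$. So the solution $s(t)$ is unique and smooth for small $|t|$. By \eqref{eq:pop},
\[
q_n(t)\convp q(t):=s(t)\,e_k\big(\lambda/s(t)\big).
\]
By \eqref{eq:tau}, $s(0)=\lambda/\tau_k$. Thus \eqref{eq:ridge} gives $\ip{\by,a}/n\convp e_k(\tau_k)/(\gamma\tau_k)$. With Step 2, this proves the first claim.

\emph{Step 4: the test error.} Testing with $(\hat b,\hat w)$ gives $q_n(t)\le q_n(0)+t\err(f_k)$ for both signs of $t$. For small $t>0$, therefore,
\[
\frac{q_n(t)-q_n(0)}t\le\err(f_k)\le\frac{q_n(0)-q_n(-t)}t .
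\]
Let $n\to\infty$ and then $t\to0$. This gives
\[
\err(f_k)\convp q'(0)=s'(0)\big(e_k(\tau_k)-\tau_ke'_k(\tau_k)\big).
\]
Differentiating \eqref{eq:s} and using \eqref{eq:tau}, we find $s'(0)=(1-\gamma^{-1}\Tr H_k^2)^{-1}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:ldp} and \ref{thm:error}}

Fix $k_0\in\KS$ and $\eps>0$. By Lemma \ref{lem:close} and Proposition \ref{prop:stab}, every $k$ in some ball around $k_0$ satisfies $|\Psi_n(k)-\Psi_n(k_0)|+\|f_k-f_{k_0}\|_2\le\eps$ w.h.p. Passing to the limit with Proposition \ref{prop:fixed} shows that $\Psi$ and $\sqrt\CR$ are continuous. Also $\Psi\ge0$, because $\Psi_n\ge0$.

\begin{proposition}[Superexponential approximation]\label{prop:super}
Let Assumptions \ref{A1}--\ref{A5} hold. For every $\omega>0$ there is a compact $\KL\subset\KS$ with the following property. For every $\eps>0$ there is a data-dependent set $\CB_n\supset\KS\setminus\KL$ such that w.h.p.\ $\CQ_n(k_n\in\CB_n)\le e^{-\omega n}$ and
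\[
|\Psi_n(k)-\Psi(k)|+\big|\err(f_k)^{1/2}-\CR(k)^{1/2}\big|\le\eps\qquad\text{for all }k\notin\CB_n .
\]
\end{proposition}

\begin{proof}
By exponential tightness, choose $\KL$ with $\CQ_n(k_n\notin\KL)\le e^{-(\omega+1)n}$. Let $R$ bound the elements of $\KL$. Take $\eta$ from Proposition \ref{prop:stab}, with parameters $R$, $\omega+2$ and $\eps/3$. Cover $\KL$ by finitely many balls from Lemma \ref{lem:close}, centered in $\KL$. Take them so small that the oscillations of $\Psi$ and $\sqrt\CR$ on each ball add up to at most $\eps/3$. For $k\in\KL$, let $k'$ be the center of the first ball that contains $k$.

Let $\CB_n$ consist of $\KS\setminus\KL$ and of those $k\in\KL$ for which
\[
|\Psi_n(k)-\Psi_n(k')|+\|f_k-f_{k'}\|_2>\eps/3 .
\]
By Lemma \ref{lem:negl}(a), its prior mass is w.h.p.\ at most $2e^{-(\omega+1)n}$. It remains to apply Proposition \ref{prop:fixed} at the finitely many centers.
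\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
Put $\nu_n(C)=\int_Ce^{-n\Psi/2}d\CQ_n$. Since $\Psi$ and $\Psi_n$ are nonnegative, Proposition \ref{prop:super} shows that w.h.p., for all Borel sets $C\subset\KK$,
\[
e^{-\eps n}\big(\nu_n(C)-e^{-\omega n}\big)\le\int_Ce^{-n\Psi_n/2}d\CQ_n\le e^{\eps n}\nu_n(C)+e^{-\omega n}.
\]
The function $-\Psi/2$ is continuous and bounded above. By Proposition \ref{prop:prior}, Varadhan's lemma and the tilted LDP \cite[Theorems III.13 and III.17]{dH}, we have $n^{-1}\log\nu_n(\KK)\to-\CF$, and $\nu_n/\nu_n(\KK)$ satisfies an LDP with good rate function $J$. Since $\omega$ and $\eps$ are arbitrary, the theorem follows from \eqref{eq:Z}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
The first two assertions have been proved. Take $\omega>3\CF$ in Proposition \ref{prop:super}. By Lemma \ref{lem:negl}(b), the set $\CB_n$ contributes $o(1)$ in probability to $\int(1+\err(f_k))\,d\post$. Outside $\CB_n$, $\err(f_k)$ is bounded and uniformly close to $\CR(k)$. By Theorem \ref{thm:ldp}, every neighbourhood of $\CM$ has posterior mass tending to one. This gives the two-sided bound, and Jensen's inequality gives the bound on $\err(\hat f_n)$.

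Let $\CM=\{k^\circ\}$ and $\eps>0$. By Lemma \ref{lem:close}, Proposition \ref{prop:stab} and Lemma \ref{lem:negl}(a), there is a ball around $k^\circ$ on which $\|f_k-f_{k^\circ}\|_2\le\eps$, except on a set whose prior mass is w.h.p.\ at most $e^{-\omega n}$. This set and $\CB_n$ are negligible by Lemma \ref{lem:negl}(b). The complement of the ball has vanishing posterior mass, and $\|f_k\|_2$ is bounded outside $\CB_n$. Hence $\int\|f_k-f_{k^\circ}\|_2\,d\post\convp0$.
\end{proof}

\begin{remark}[No intercept]\label{rem:bias}
If $\E y=0$ and $B(\{0\})=0$, Theorem \ref{thm:ldp} also holds for the network with $b=0$. By interlacing, the log-determinant changes by at most $\log(1+\beta n\|k\|_\infty)$. The quadratic term is given by \eqref{eq:ridge} under the constraint $b=\sum_p\ip{w_p,\int\phi\,d\pi}$. It therefore lies between the unconstrained minimum and the minimum under the constraints $b=0$ and $\sum_pw_p=0$. The latter is a ridge problem for $z(x)$ with its zero Fourier mode removed. The proofs of Propositions \ref{prop:stab} and \ref{prop:fixed} apply to its value. They give the same limit, because the term $\theta=0$ in \eqref{eq:pop} tends to zero. So the approximation of $\Psi_n$ in Proposition \ref{prop:super} remains valid.
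\end{remark}

\subsection{Proof of Proposition \ref{prop:nonlazy}}

By \eqref{eq:lip} and \eqref{eq:tail}, the kernel $K^{(L)}_\infty$ has a Lipschitz feature map. So the centered Gaussian field $h$ with this covariance has a continuous version. Write $G=G^{(L)}$ and
\[
\varphi(h)=\Tr\big[(A_{k_\infty}+\tau_{k_\infty})^{-1}A_{G(h)}\big].
\]
The function $\varphi$ is continuous, and $\varphi(0)=0$ because $G(0)$ is a constant kernel. Zero belongs to the support of $h$, while $\E\varphi(h)=\Tr H_{k_\infty}>0$. Hence $\varphi(h)$ is not almost surely constant. Choose a centered function $\psi$ of $h$ with $|\psi|\le1$ and $\E[\psi\varphi]>0$. For $|t|<1$ put
\[
k^t=\E[(1+t\psi)G(h)]\in\KS .
\]
The entropy inequality gives, for every finite $U$,
\[
I_L^U(k^t\mid K_\infty^{(L)})\le\E[(1+t\psi)\log(1+t\psi)]\le t^2 .
\]

Suppose that $k_\infty\in\CM$. Then $\bK_\infty$ is a minimizer in \eqref{eq:F}. Replacing its last component by $k^t$ shows that $\Psi(k^t)\ge\Psi(k_\infty)-2\alpha_Lt^2$.

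The map $t\mapsto k^t$ is affine with values in the trace class. By the implicit function theorem, the quantities in \eqref{eq:PsiR} are differentiable in $t$. So the derivative of $\Psi(k^t)$ vanishes at $t=0$. Scaling the labels by $s$ multiplies $e_k$ by $s^2$ and leaves $F_k$ and $\tau_k$ unchanged. Since $F_k'(\tau_k)=0$, the condition reads
\[
\E[\psi\varphi]+s^2\,\frac{d}{dt}\,\frac{e_{k^t}(\tau_{k^t})}{\tau_{k^t}}\Big|_{t=0}=0 .
\]
This equation does not involve the $\alpha_\ell$, and it has at most one solution $s>0$. \qed

\subsection{Teacher labels}\label{sec:teacher}

Realize the $V_p^*$ as a corner of an infinite i.i.d.\ array. Almost surely, $N^{-1}\sum_pV^*_{p+j}\otimes V^*_p$ tends to the identity for $j=0$ and to zero for $j\ne0$. With $\Phi_*w=\ip{w,\phi_*(\cdot)}$, we have $\chi_p=N^{-1/2}\sum_{|j|\le r}S_j\Phi_*V^*_{p-j}$. Hence $\sum_p\chi_{p+j}\otimes\chi_p\to\sum_{j'}S_{j+j'}k_*S_{j'}^*$. The fourth moment of $y$ is bounded by \eqref{eq:hyp}. So Assumption \ref{A5} holds almost surely, with
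\[
v=1/\beta+\Tr A_*,\qquad B(d\theta)=S(\theta)k_*S(\theta)\,d\theta .
\]
Here a star denotes a quantity evaluated at $k_*$. In this subsection we drop the index $k$ from $A_k$, $H_k$ and $\tau_k$.

Since $S^{1/2}(kS+\tau)^{-1}kS^{1/2}=H$, we get $e_k(\tau)=1/\beta+\Tr[A_*(1-H)]$. Inserting this in \eqref{eq:PsiR} and using \eqref{eq:tau} gives
\begin{equation}\label{eq:ts}
\gamma\Psi(k)=F_k(\tau)+\gamma+\Tr[(A_*-A)(A+\tau)^{-1}],\qquad
\CR(k)=\frac{1/\beta+\Tr[A_*(1-H)^2]}{1-\gamma^{-1}\Tr H^2}.
\end{equation}

\begin{lemma}\label{lem:gap}
For teacher labels, $\CR_*=\gamma\tau_*$ and
\begin{equation}\label{eq:excess}
\CR(k)-\CR_*=\frac{\Tr[(A_*+\tau_*)(H-H_*)^2]}{1-\gamma^{-1}\Tr H^2}.
\end{equation}
The gap $\delta(k)=\Psi(k)-\Psi(k_*)$ satisfies $0\le\delta(k)\le c\|k-k_*\|_\infty$, and it vanishes only if $A=A_*$. There is $\delta_0>0$ such that $\CR(k)-\CR_*\le c\,\delta(k)$ whenever $\delta(k)\le\delta_0$.
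\end{lemma}

\begin{proof}
We have $(A_*+\tau_*)H_*=A_*$ and $\Tr[A_*(1-H_*)]=\tau_*\Tr H_*=\gamma\tau_*-1/\beta$. Expanding the square gives
\[
\Tr[(A_*+\tau_*)(H-H_*)^2]=1/\beta+\Tr[A_*(1-H)^2]-\gamma\tau_*\big(1-\gamma^{-1}\Tr H^2\big).
\]
With \eqref{eq:ts}, this proves $\CR_*=\gamma\tau_*$ and \eqref{eq:excess}.

Next, $F_k(\tau)\le F_k(\tau_*)\le F_*(\tau_*)+\Tr|A-A_*|/\tau_*$. Since $\tau,\tau_*\ge1/(\beta\gamma)$, formula \eqref{eq:ts} gives
\[
\delta(k)\le2\beta\Tr|A-A_*|\le2\beta\Gamma\tr|k-k_*| .
\]
Because $k\ge0$, the negative part of $k-k_*$ has rank at most $\operatorname{rank}k_*<\infty$. Therefore
\[
\tr|k-k_*|=\tr(k-k_*)+2\tr(k-k_*)_-\le(1+2\operatorname{rank}k_*)\|k-k_*\|_\infty .
\]

Finally, define $Y$ by $1+Y=(A_*+\tau)^{1/2}(A+\tau)^{-1}(A_*+\tau)^{1/2}$. Then \eqref{eq:ts} can be written as
\[
\gamma\,\delta(k)=\big[F_*(\tau)-F_*(\tau_*)\big]+\Tr[Y-\log(1+Y)] .
\]
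Both terms are nonnegative, and the second vanishes only if $A=A_*$.

The function $t\mapsto tF_*'(t)$ has positive derivative and vanishes at $\tau_*$. So $|\tau-\tau_*|^2\le c\,\delta(k)$ when $\delta(k)$ is small. The spectrum of $Y$ lies in $(-1,\beta\gamma\sup_\theta\|A_*\|]$, where $t^2\le c(t-\log(1+t))$. So $\Tr Y^2\le c\,\delta(k)$. Since
\[
H=A_*(A_*+\tau)^{-1}-\tau(A_*+\tau)^{-1/2}Y(A_*+\tau)^{-1/2},
\]
it follows that $\Tr(H-H_*)^2\le c\,\delta(k)$. For small $\delta(k)$, the denominator in \eqref{eq:excess} is therefore close to $1-\gamma^{-1}\Tr H_*^2>0$. The last claim follows.
\end{proof}

When all $\alpha_\ell$ equal $\alpha$, the contraction principle shows that $k_n$ satisfies an LDP with good rate function $\alpha\iota$, where $\iota$ does not depend on $\alpha$. We now show that imitating the teacher has finite cost.

\begin{lemma}[Planting]\label{lem:plant}
Let the entries of the $W^{(\ell)}$ have variance $\rho^2\le1$. There is $c$, independent of $\rho$, such that for every $\eps\in(0,1/2]$ some $k\in\KS$ satisfies
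\[
\|k-k_*\|_\infty\le c\eps,\qquad\iota(k)\le c\big(\rho^{-2}+\log(1/\eps)\big).
\]
\end{lemma}

\begin{proof}
We may take $C_1=\dots=C_L=n$. Put $C_0^*=C_0$. Split the channels of layer $\ell$ into $C_\ell^*$ groups whose sizes differ by at most one. Let $g(j)$ be the group of channel $j$, with $g(j)=j$ in layer $0$. The variables
\[
\bar W^{(\ell)}_{j;m,g}=C_\ell^{-1/2}\sum_{j':\,g(j')=g}W^{(\ell)}_{j;m,j'}
\]
are independent centered Gaussians with variances tending to $\rho^2/C_\ell^*$, and there are at most $cn$ of them. Let $W^{*(\ell)}$ be the teacher's weights. The event
\begin{equation}\label{eq:plant}
\big|\bar W^{(\ell)}_{j;m,g}-(C_\ell^*)^{-1/2}W^{*(\ell)}_{g(j);m,g}\big|\le\eps\qquad\text{for all }\ell,j,m,g
\end{equation}
has probability at least $\exp(-cn(\rho^{-2}+\log(1/\eps)))$.

The $\bar W^{(\ell)}$ determine the restriction of $W^{(\ell)}$ to the vectors that are constant on groups for each $m$. On \eqref{eq:plant}, this restriction has Frobenius norm at most $c\sqrt n$. The restriction to the orthogonal complement is independent of \eqref{eq:plant}, and its operator norm is at most $c\sqrt n$ with probability tending to one. Losing a factor $1/2$ in probability, we may thus also assume that $\|W^{(\ell)}\|\le c\sqrt n$ for all $\ell$.

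Let $\tilde h^{(\ell)}_{j,:}=h^{*(\ell)}_{g(j),:}$ be the replicated pre-activations of the teacher. Let $\tilde\phi^{(\ell)}_i$ be the features built from them as in \eqref{eq:body}. By \eqref{eq:plant}, every coordinate of $W^{(\ell)}\tilde\phi_i^{(\ell)}-\tilde h^{(\ell+1)}_{:,i}$ is at most $c\eps$ in absolute value, uniformly on $E$. Hence
\[
n^{-1/2}\big\|h^{(\ell+1)}_{:,i}-\tilde h^{(\ell+1)}_{:,i}\big\|\le c\big\|\phi_i^{(\ell)}-\tilde\phi_i^{(\ell)}\big\|+c\eps .
\]
The extractors are Lipschitz and $\phi^{(0)}=\tilde\phi^{(0)}$. By induction, $\sup_E\|\phi^{(L)}_1-\tilde\phi^{(L)}_1\|\le c\eps$. The kernel of $\tilde\phi_1^{(L)}$ is $k_*+O(1/n)$, so $\|k_n-k_*\|_\infty\le c\eps$ on our event. The LDP upper bound for this closed ball gives the claim.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:sharing} and Corollary \ref{cor:gap}}

\begin{proof}[Proof of Theorem \ref{thm:sharing}(i) and (ii)]
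Part (i) follows from \eqref{eq:excess}. Indeed, $H_k=H_*$ forces $\tau_k=\tau_*$ by \eqref{eq:tau}, and then $A_k=A_*$.

For (ii), test \eqref{eq:F} with the kernel given by Lemma \ref{lem:plant} for $\rho=1$ and $\eps=\alpha$. By Lemma \ref{lem:gap}, every $k\in\CM$ satisfies
\[
\Psi(k)\le2\CF\le\Psi(k_*)+c\,\alpha\log(1/\alpha).
\]
For small $\alpha$, the last claim of Lemma \ref{lem:gap} gives $\max_\CM\CR\le\CR_*+c\,\alpha\log(1/\alpha)$. Apply Theorem \ref{thm:error} with $\eps=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharing}(iii)]
At a prior cost of order $n$, an untied network can change its kernel at only boundedly many sites. We show that this is not enough to affect the evidence or the predictor. Fix $\eps\in(0,1)$ and $\omega>3\Psi(k_\infty)+9$.

\emph{Step 1: few exceptional sites.} By exponential tightness and a union bound, there is a compact set $\KL\ni k_\infty$ that contains all the $k_p$, outside prior probability $e^{-(\omega+2)n}$. Take $\eta$ from Proposition \ref{prop:stab}, for a bound $R$ on $\KL$ and parameters $\omega+3$ and $\eps$. Cover $\KL$ by finitely many balls from Lemma \ref{lem:close}, with centers $k^0=k_\infty,k^1,\dots,k^d$ in $\KL$.

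Call $p$ \emph{exceptional} if $k_p$ lies outside the ball around $k_\infty$. By Proposition \ref{prop:prior}, a given site is exceptional with prior probability at most $e^{-c'n}$, for some $c'>0$. Among any $m(2r'+1)^D$ sites there are $m$ at mutual distance larger than $r'$. So the probability of that many exceptional sites is at most $N^me^{-c'mn}$. Taking $m$ large, we find a constant $m_0$ such that there are at most $m_0$ exceptional sites, outside prior probability $e^{-(\omega+2)n}$.

Round such a field $\bk$ to $\bk'$, by replacing each $k_p$ with the center of the first ball that contains it. By Proposition \ref{prop:stab} and Lemma \ref{lem:negl}(a), w.h.p.
\begin{equation}\label{eq:round}
|\Psi_n(\bk)-\Psi_n(\bk')|+\|f_\bk-f_{\bk'}\|_2\le\eps
\end{equation}
for all $\bk$ outside a set of prior mass at most $e^{-\omega n}$.

\emph{Step 2: the exceptional sites have no effect.} Let $\sG,Z,a,\hat w,\hat b$ refer to the constant field $k_\infty$, and let primes refer to $\bk'$. Put
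\[
\sG^{p,j}=N^{-1}\Pi\,[k^j(x_\mu[p],x_\nu[p])]_{\mu,\nu}\,\Pi .
\]
These matrices are positive semidefinite and have trace at most $c$. The difference $\sG'-\sG$ is a signed sum of at most $2m_0$ of them.

Given the images, and averaging over $V^*$, the vector $\by$ is centered Gaussian. By Lemma \ref{lem:norm}, its covariance has norm at most $c$ w.h.p. The same is then true of $a$. On this event, $\ip{a,\sG^{p,j}a}$ has bounded conditional second moment. A union bound gives, w.h.p.,
\[
\max_{p,j}\ip{a,\sG^{p,j}a}\le n^{2/3},\qquad\text{and hence}\qquad\max_{p,j}\|\sG^{p,j}a\|\le cn^{1/3}.
\]

The following bounds are uniform over the rounded fields. From
\[
a'-a=-\beta(1+\beta\sG')^{-1}(\sG'-\sG)a
\]
we get $\|a'-a\|\le cn^{1/3}$. The log-determinants differ by at most $\beta\tr|\sG'-\sG|\le c$. So $|\Psi_n(\bk')-\Psi_n(k_\infty)|\le cn^{-1/6}$.

At an exceptional site with $k'_p=k^j$, we have $\|\hat w'_p\|^2=\ip{a',\sG^{p,j}a'}/N\le cn^{-1/3}$, and likewise for $\hat w_p$. On the other sites the features agree, and the restriction of $\hat w'-\hat w$ to them has norm at most $\|Z\|\|a'-a\|/N\le cn^{-1/6}$. The features are bounded, so \eqref{eq:feat} and \eqref{eq:var} give
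\[
|\hat b'-\hat b|+\|f_{\bk'}-f_{k_\infty}\|_2\le cn^{-1/6}.
\]

\emph{Step 3: conclusion.} Combine Step 2 with \eqref{eq:round} and Proposition \ref{prop:fixed}. W.h.p., outside a set of prior mass $e^{-\omega n}$,
\[
|\Psi_n(\bk)-\Psi(k_\infty)|+\|f_\bk-f_{k_\infty}\|_2\le2\eps .
\]
The claim on $\CZ_n$ follows from \eqref{eq:Z}. Lemma \ref{lem:negl}(b) then gives $\|\hat f_n-f_{k_\infty}\|_2\le3\eps$ w.h.p. Since $\eps$ is arbitrary, $\err(\hat f_n)\convp\CR(k_\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
Each operator $H_{tk_\infty}$ has the form $A_{k_\infty}(A_{k_\infty}+s)^{-1}$ for a scalar $s>0$. These operators are therefore totally ordered. By \eqref{eq:tau} and monotone convergence, their supremum $\bar H$ satisfies $\Tr\bar H\le\gamma$. Hence $X=\int S^{1/2}\bar HS^{1/2}d\theta$ is a compact operator. If $k_*=g\otimes g$ and $\fv(k_*)=1$, then \eqref{eq:ts} gives
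\[
\CR(tk_\infty)\ge1/\beta+\Tr[A_*(1-2\bar H)]=1/\beta+1-2\ip{g,Xg}\qquad\text{for all }t>0 .
\]

Let $u_0$ be the central pixel in the first channel of the window. A one-channel teacher can compute $g_s(u)=c_s(u_0-s)_+$, where $c_s>0$ makes the variance equal to one. Let $s$ increase to the essential supremum of $u_0$. Then $\pi(g_s\ne0)\to0$, and $\|g_s\|^2\le(1-\pi(g_s\ne0))^{-1}$. So $g_s\to0$ weakly, and $\ip{g_s,Xg_s}\to0$.

Finally, $A_*(\theta)$ has rank at most one, so $\Tr H_*\le1$. Then \eqref{eq:tau} gives $\CR_*=\gamma\tau_*\le\gamma/(\beta(\gamma-1))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:transition}}

Let $\Delta(k)=\Psi(0)-\Psi(k)$, where $\Psi(0)=\beta v$. The set $\CM$ consists of the minimizers of $\alpha\iota-\Delta/2$. We use three estimates, with constants independent of $\rho\le1$.

First,
\begin{equation}\label{eq:t1}
|\Delta(k)|\le c_1\fv(k).
\end{equation}
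Indeed, $0\le F_k(\tau_k)\le F_k(1/(\beta\gamma))\le\beta\gamma\fv(k)$. Moreover $1/\tau_k=\beta(\gamma-\Tr H_k)\le\beta\gamma$ and $e_k(\tau_k)=v-\Tr[A_*H_k]$, where $\Tr H_k\le\beta\gamma\fv(k)$.

Second,
\begin{equation}\label{eq:t2}
\iota(k)\ge\frac{\fv(k)^{1/L}}{c_2\rho^2}-c_2 .
\end{equation}
To see this, take $C_1=\dots=C_L=n$. By \eqref{eq:lip}, $\fv(k_n)\le c\,t_n^{2L}$, and $t_n/\rho$ satisfies \eqref{eq:tail}. The LDP lower bound shows that $\iota\ge(t-c)_+^2/2$ on the open set $\{\fv>c(\rho t)^{2L}\}$, for every $t>0$. This implies \eqref{eq:t2}. In particular $\fv(k_\infty)\le c\rho^{2L}$, and so $|\Delta(k_\infty)|\le c\rho^{2L}$.

Third, $d:=\Delta(k_*)/2$ is positive by Lemma \ref{lem:gap}. Lemmas \ref{lem:gap} and \ref{lem:plant} provide a kernel $k'$ with
\[
\Delta(k')\ge d,\qquad\iota(k')\le c_3\rho^{-2}.
\]

Put $c_4=d/(4c_3)$, and let $k\in\CM$. If $\alpha\le c_4\rho^2$, comparison with $k'$ gives $\Delta(k)\ge d/2$. If $\alpha\ge c_4\rho^2$, comparison with $k_\infty$ gives $2c_4\rho^2\iota(k)\le\Delta(k)-\Delta(k_\infty)$. By \eqref{eq:t2}, this implies
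\[
2(c_4/c_2)\fv(k)^{1/L}\le\Delta(k)+c\rho^2 .
\]
Suppose in addition that $\fv(k)>\eps$. For $\rho$ small in terms of $\eps$, we obtain
\[
(c_4/c_2)\fv(k)^{1/L}\le\Delta(k)\le c_1\fv(k).
\]
Since $L\ge2$, this bounds $\fv(k)$, and then $\Delta(k)$, from below by positive constants that do not depend on $\eps$, $\rho$ or $\alpha$.

We have found $d_0>0$ such that, for small $\rho$ and every $\alpha$, each minimizer satisfies
\[
\fv(k)\le\eps\qquad\text{or}\qquad\Delta(k)\ge d_0 .
\]
Put $c_0=d_0/c_1$. By \eqref{eq:t1}, the first alternative implies $\Delta(k)\le c_1\eps<d_0$, and the second implies $\fv(k)\ge c_0$.

The second alternative holds for $\alpha\le c_4\rho^2$. The first holds for large $\alpha$, by \eqref{eq:t2} and the bound $\iota(k)\le\Psi(k_\infty)/(2\alpha)$. Finally, the function
\[
\frac1\alpha\longmapsto\frac{\CF-\Psi(0)/2}\alpha=\min_k\Big\{\iota(k)-\frac{\Delta(k)}{2\alpha}\Big\}
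\]
is concave, and $-\Delta(k)/2$ is a supergradient for every minimizer $k$. So the value of $\Delta$ at the minimizers is nonincreasing in $\alpha$. The two alternatives are therefore separated by a single value $\alpha_c\in(0,\infty)$. At $1/\alpha_c$ the slope of the concave function jumps by at least $(d_0-c_1\eps)/2$, so $\CF$ is not differentiable at $\alpha_c$. \qed

\section{Conclusions}

For CNNs with a bounded receptive field and a dense readout, trained on large stationary images, the proportional limit reduces to a variational problem for kernels on a fixed space. The prior contributes the rate function of \cite{BDL}. The data contribute the explicit functional $\Psi$, which depends on them only through $S$, $B$ and $v$. For teacher labels, the solution shows how a CNN with finitely many channels can outperform its Gaussian limit, and that the advantage disappears when the weights are untied.

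Several questions remain. We have not determined when the minimizer is unique. The proofs use the Gaussian likelihood and the finite range of dependence, so cross-entropy losses and long-range image statistics are not covered. Receptive fields that grow with the image, including fully connected hidden layers, fall outside the method, because the local kernel then no longer lives on a fixed space.

\appendix

\section{Additional proofs}

\begin{proof}[Verification of \eqref{eq:hyp}]
Let $z=z(x)$ be built from a fixed $k\in\KS$. Its components $z_p$ are bounded, centered and $r$-dependent. So $\tr\Sigma\le cN$, and $\|\Sigma\|\le c$ by \eqref{eq:var}. For a self-adjoint $X$ with blocks $X_{pp'}$, expand
\[
\E\ip{z,Xz}^2=\sum_{p_1,\dots,p_4}\E\big[\ip{z_{p_1},X_{p_1p_2}z_{p_2}}\ip{z_{p_3},X_{p_3p_4}z_{p_4}}\big].
\]
Compare each term with the corresponding term for a centered Gaussian vector with covariance $\Sigma$.

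Suppose that the four sites split into two nonempty groups at distance larger than $r$. Then the two terms agree. They both vanish if one group is a singleton, and otherwise they are the same function of the second moments. In the remaining cases, the four sites have diameter at most $3r$, and both terms are bounded by $c(\|X_{p_1p_2}\|^2+\|X_{p_3p_4}\|^2)$. Hence
\[
\Var\ip{z,Xz}\le2\tr[(X\Sigma)^2]+c\sum_{|p-p'|\le3r}\|X_{pp'}\|^2 .
\]
For $\|X\|\le1$ the right side is $O(N)$. For $X=w\otimes w$ it is at most $c\|w\|^4$. This proves \eqref{eq:hyp} for $z$.

For $(y,1,z)$, the fourth moment bound follows from Minkowski's inequality and Assumption \ref{A5}. The terms of a quadratic form that involve the first two coordinates are bounded in $L^1$, uniformly over $\|X\|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rmt}]
The equation for $\kappa$ can be written as
\begin{equation}\label{eq:kappa}
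\kappa^{-1}+n^{-1}\tr[\Sigma(\Sigma+\kappa O)^{-1}]=1 .
\end{equation}
The left side has derivative at most $-\kappa^{-2}$ and tends to zero at infinity. So the solution is unique, and it lies in $[1,c]$.

Let $\sR=(\hat\Sigma+O)^{-1}$, and let $\sR_\mu$ be the same operator with the term $\zeta_\mu\otimes\zeta_\mu/n$ removed. Put $\kappa_\mu=1+n^{-1}\ip{\zeta_\mu,\sR_\mu\zeta_\mu}$. Then
\[
\sR\zeta_\mu=\frac{\sR_\mu\zeta_\mu}{\kappa_\mu},\qquad
\sR_\mu-\sR=\frac{\sR_\mu\zeta_\mu\otimes\sR_\mu\zeta_\mu}{n\kappa_\mu}.
\]
Since $\|\Sigma\|\le c$ and $\|\sR_\mu\|\le c$, for deterministic unit vectors this gives
\[
|\tr[\Sigma(\sR-\sR_\mu)]|\le c,\qquad\E\ip{w,(\sR-\sR_\mu)w'}^2\le c/n^2 .
\]
By the Efron--Stein inequality, $n^{-1}\tr\Sigma\sR$ and $\ip{w,\sR w'}$ have variance $O(1/n)$. Put $\bar\kappa=1+n^{-1}\E\tr\Sigma\sR$. The last condition in \eqref{eq:hyp}, applied conditionally on $\sR_\mu$, gives $\E|\kappa_\mu-\bar\kappa|\to0$.

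Let $\bar\sR=(\Sigma/\bar\kappa+O)^{-1}$. From $\sR-\bar\sR=\sR(\Sigma/\bar\kappa-\hat\Sigma)\bar\sR$ and exchangeability,
\[
\E\ip{w,(\sR-\bar\sR)w'}=\frac{\E\ip{w,(\sR-\sR_1)\Sigma\bar\sR w'}}{\bar\kappa}+\E\Big[\ip{w,\sR_1\zeta_1}\ip{\zeta_1,\bar\sR w'}\Big(\frac1{\bar\kappa}-\frac1{\kappa_1}\Big)\Big].
\]
The first term is $O(1/n)$. By H\"older's inequality, the second is at most $c\|\bar\kappa^{-1}-\kappa_1^{-1}\|_{L^2}=o(1)$ in absolute value. Both bounds are uniform over unit vectors, so $\|\E\sR-\bar\sR\|\to0$. As $\tr\Sigma\le cn$, the number $\bar\kappa\in[1,c]$ solves \eqref{eq:kappa} up to $o(1)$. Hence $\bar\kappa-\kappa\to0$, and the first claim follows.

For the second claim, apply the above to $\sqrt s\,\zeta$, $0<s\le1$, and write $\kappa_\mu(s)$ and $\kappa(s)$ for the corresponding quantities. We have
\[
\frac d{ds}\,\frac1n\log\det\Big(1+\frac{s\hat\Sigma}{\lambda_n}\Big)=\frac1{sn}\sum_\mu\Big(1-\frac1{\kappa_\mu(s)}\Big).
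\]
The bracket in the statement, with $s\Sigma$ in place of $\Sigma$, is stationary in $\kappa$ at $\kappa(s)$. Its total derivative in $s$ is therefore $(1-1/\kappa(s))/s$. For each $s$, the difference of the two derivatives tends to zero in $L^1$. Its $L^1$ norm is bounded by $2\tr\Sigma/(n\lambda_n)\le c$. Both functions vanish at $s=0$, so integrating over $s\in[0,1]$ proves the claim.
\end{proof}

\end{document}
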